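# Bi-criteria and Peak-minimization Schemes for Complex-demand Scheduling of Boundedly Deferrable Loads over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

In complex-demand scheduling, every user of an alternating current (AC) grid offers several alternative demands. Each is a complex-valued power profile on a time interval, and the magnitude of the total load is limited in each of $m$ time slots. When $m$ is constant and the phases lie in a sector of fixed angle $\phi<\pi$, it is known that optimal utility can be reached in polynomial time if capacities may be exceeded by a factor $1+\epsilon$.

We prove this guarantee when $m$ is part of the input, for fixed $\epsilon$, $\phi<\pi$ and $\kappa$, on *$\kappa$-regular* instances. In such an instance, a user's time window is at most $\kappa$ times the duration of any of its demands. The total variation of a profile is at most $\kappa$ times its smallest magnitude, and capacities within a window differ by a factor of at most $\kappa$. Under the same conditions on phases, windows and profiles, we obtain a PTAS for minimizing peak apparent power. If any one of the three regularity conditions is dropped, or if $\phi=\pi$, the bi-criteria guarantee is unattainable unless P = NP.

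**Keywords:** Approximation schemes, Scheduling, Smart grid, Unsplittable flow, Peak minimization

## 1. Introduction

Many electric loads can wait. A charging session or an industrial process can often start later or run in another mode, and a grid operator can use this freedom to stay within the available supply. In an AC system the power drawn by a load is a complex number, and the supply limits the magnitude of the sum. Inductive and capacitive loads partly cancel, so switching a load off can cause an overload.

Khonji, Karapetyan, Elbassioni and Chau [1] formulated this task as the complex-demand scheduling problem ($m$-CSP). For a constant number $m$ of slots and phases in a sector of fixed angle $\phi<\pi$, they gave a bi-criteria FPTAS. It loses no utility and exceeds the capacities by a factor of at most $1+\epsilon$.

When $m$ is part of the input, their guarantees are much weaker. They need $\phi\le\pi/2$ and demands that are constant in time. They then obtain, without overload, an $\Omega(\log\log n/\log n)$ fraction of the optimum, or a constant fraction under the no-bottleneck assumption. They leave the minimization of peak consumption as future work.

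We show that a long horizon is not itself an obstacle. Call an instance $\kappa$-regular if a factor $\kappa$ bounds three ratios:

- a user's window length to the duration of each of its demands;
- a profile's total variation to its smallest magnitude;
- any two capacities within one window.

Durations may range from one slot to the whole horizon. Any number of users may be active together, and each may have any number of alternatives. With $N$ denoting the input length, our results are as follows.

1. For $\kappa$-regular instances with $\phi<\pi$, a deterministic algorithm obtains at least the optimal utility with capacity violation $1+\epsilon$. It runs in time $N^{\mathrm{poly}(\kappa,\,\sec(\phi/2),\,1/\epsilon)}$ (Theorem 1).
2. For fixed $\kappa$ and $\phi<\pi$, minimizing peak apparent power on $\kappa$-regular instances admits a PTAS (Theorem 2). This includes nonpreemptive machine minimization when times are given in unary and windows are at most $\kappa$ times the processing times.
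3. Unless P = NP, none of the four hypotheses of the first result can be removed (Theorem 3).

The algorithm splits the horizon recursively and remembers an approximation of the load committed so far. Polynomial time requires a description of that load with $O(\log m)$ bits. The description must be accurate at every slot, since no utility may be discarded to repair an error. It must also be accurate from both sides, because of cancellation.

Three ideas make this possible. First, an averaging argument finds split points at which the users who could be scheduled on either side carry little demand. Second, we divide those users into batches whose loads are approximately determined by $O(\log\log N)$ samples, so that the choice among their alternatives becomes a low-dimensional knapsack problem. Third, we place the samples of all batches relevant to a subproblem in one binary tree of logarithmic size. The exponent of the running time is large, and we do not propose the algorithm for practical use.

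Sec. 2 reviews earlier work and Sec. 3 fixes notation. Sec. 4 gives the bi-criteria scheme, Sec. 5 treats peak minimization, and Sec. 6 proves that the hypotheses are needed. Sec. 7 adds elastic demands, and Sec. 8 concludes.

## 2. Related work

The case $m=1$ is the complex-demand knapsack problem [2]. It has a PTAS for $\phi\le\pi/2$ and a bi-criteria FPTAS for fixed $\phi<\pi$ [3]; hardness results for obtuse angles appear in [4]. Both schemes were extended to constant $m$ in [1]. A quasi-polynomial scheme for first-quadrant demands on a line network is given in [5].

With one constant real demand per user, $m$-CSP is unsplittable flow on a path (UFP). The quasi-polynomial scheme of Bansal et al. [6] and the PTAS of Grandoni, Mömke and Wiese [7] split the path recursively and approximate loads by step functions. We follow that outline. Cristi and Wiese [8] obtained optimal profit under resource augmentation when profits equal demands.

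Alternatives make UFP harder. The version with bag constraints is APX-hard [9] and has an $O(\log n/\log\log n)$-approximation [10]. For arbitrary time windows, Armbruster et al. [11] give a quasi-polynomial $(2+\epsilon)$-approximation with capacity violation $1+O(\epsilon)$.

Windows of bounded relative length have been studied for unit demands. Exact pseudo-polynomial algorithms are known for throughput on one machine [12] and for feasibility on a constant number of machines [13]. In both settings only a bounded number of jobs run at once. For unrestricted sets of intervals, machine minimization has no constant-factor approximation under a standard complexity assumption [14]. For jobs whose intervals are fixed, peak load on a constant number of machines admits a PTAS [15], and Hwang [16] recently gave an efficient PTAS for nonnegative vector demands.

Two of our tools come from elsewhere. The rule in Sec. 4.3 that fills a dyadic tree from the top is adapted from the eager q-digest of Gupta, Singhal and Wu [17], a variant of the quantile sketch of [18]. The observation that such a tree needs only a constant number of bits per node is also used in [17]. Lemma 2 is the familiar technique of multiplicative trimming along a balanced tree; see, e.g., [19].

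## 3. Problem Definitions and Notations

For complex numbers $\omega$ and $\zeta$, let $\langle\omega,\zeta\rangle=\mathrm{Re}(\bar\omega\zeta)$. Put $\Omega=\{1,\mathbf i,-1,-\mathbf i\}$ and $r^+=\max\{r,0\}$. Then
$$\|\zeta\|_1=|\mathrm{Re}\,\zeta|+|\mathrm{Im}\,\zeta|=\sum_{\omega\in\Omega}\langle\omega,\zeta\rangle^+ .$$

### 3.1. Complex-demand Scheduling Problem

The horizon is $\mathcal T=\{1,\dots,m\}$, and slot $t$ has capacity $C_t>0$. Each of $n$ users $k$ has a set $D_k$ of preferences. A preference $j\in D_k$ consists of an interval $T_j\subseteq\mathcal T$, a utility $u_{k,j}\ge0$, and demands $s_{k,j}(t)\in\mathbb C$ for $t\in T_j$. We set $s_{k,j}(t)=0$ at all other integers $t$. All data are rational, and the input length $N$ is at least $\max\{m,n,16\}$.

A *schedule* $x$ selects at most one preference of each user. We also allow some users to be *mandatory*; a schedule must select a preference for each of these. The utility $u(x)$ is the sum of the selected utilities. The *load* and the *gross load* are
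$$L_x(t)=\sum_{(k,j)\in x}s_{k,j}(t),\qquad G_x(t)=\sum_{(k,j)\in x}|s_{k,j}(t)|.$$
A schedule is *feasible* if $|L_x(t)|\le C_t$ for all $t$. Problem $m$-CSP asks for a feasible schedule of maximum utility.

In $m$-CSP$[0,\phi]$, all nonzero demands have argument in $[0,\phi]$. If $\phi<\pi$, projecting onto the bisector of this sector gives
$$G_x(t)\le\sec(\phi/2)\,|L_x(t)|.\tag{1}$$

The *window* $W_k$ is the smallest interval containing all $T_j$ with $j\in D_k$. The variation of a profile is $\mathrm{Var}(s)=\sum_{t\in\mathbb Z}|s(t+1)-s(t)|$.

**Definition 1.** Let $\kappa\ge2$ be an integer. An instance is *$\kappa$-regular* if, for every user $k$ and every $j\in D_k$,

- **(R1)** $|W_k|\le\kappa|T_j|$;
- **(R2)** $\mathrm{Var}(s_{k,j})\le\kappa|s_{k,j}(t)|$ for all $t\in T_j$;
- **(R3)** $C_t\le\kappa C_{t'}$ for all $t,t'\in W_k$.

A demand that is constant on its interval satisfies (R2) with $\kappa=2$.

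### 3.2. Approximation Algorithms

A schedule $y$ is an *$(\alpha,\beta)$-approximation* if $|L_y(t)|\le\beta C_t$ for all $t$ and $u(y)\ge\alpha\,u(x)$ for every feasible $x$. A *bi-criteria PTAS* computes a $(1,1+\epsilon)$-approximation, whenever a feasible schedule exists, in polynomial time for each fixed $\epsilon$. We assume that $1/\epsilon$ is a positive integer.

## 4. $m$-CSP with an Arbitrary Number of Time Slots

In this section the instance is $\kappa$-regular. The phases enter only through an integer $\gamma\ge1$ that bounds the ratio of gross load to capacity. **Throughout the section, $O(\cdot)$ hides factors polynomial in $\kappa$, $\gamma$ and $1/\epsilon$.**

### 4.1. Bi-criteria PTAS

We use two elementary lemmas, proved in the appendix. The first rescales the instance. Multiplying the capacity and all demands of one slot by a positive number changes neither $|L_x(t)|/C_t$ nor $G_x(t)/C_t$.

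**Lemma 1.** *The slots can be rescaled in polynomial time so that $1\le C_t\le\kappa^2$ for all $t$, and $\mathrm{Var}(s_{k,j})\le2\kappa^3|s_{k,j}(t)|$ for all preferences and all $t\in T_j$.*

**Lemma 2.** *Suppose each of $n$ users must make one choice from a given set, and each choice has a rational utility and a vector in $\mathbb Q^d_{\ge0}$. Let $0<\sigma\le1\le K$. In time polynomial in the input length and in $\big(\frac{2K}{\sigma}\log_2(2n)\big)^d$, one can compute a list of selections with the following property. For every selection $x$ whose vector sum has all coordinates at most $K$, some listed $y$ has $u(y)\ge u(x)$, and the two vector sums differ by at most $\sigma$ in every coordinate.*

From now on the instance is rescaled. Let $M=2^\ell$ be the least power of two greater than $m$, and put
$$K=4\gamma\kappa^5,\qquad \eta=\frac{\epsilon}{2(K+2100\kappa)},\qquad \sigma=\frac{\eta}{\ell}.$$
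We also use two budgets, $\Delta=O(\ell)$ and $\Lambda=O(\log\log N)$. Their hidden factors are fixed polynomials, large enough for the estimates in Secs. 4.3 and 4.4.

**Cells.** A *cell* is a dyadic interval $[i2^r,(i+1)2^r]\subseteq[0,M]$ with integers $i,r\ge0$. A *cell tree* is a nonempty set of cells that contains every cell containing one of its members. Its *endpoints* are the endpoints of its cells. A cell tree is specified by recording, for each member, which of its two halves are members. Hence there are $2^{O(\Delta)}$ cell trees with at most $\Delta$ cells.

**Envelopes.** For an interval $J\subseteq\mathcal T$ and a real function $f$, let
$$\|f\|_J=|f(\min J)|+\sum_{t,\,t+1\in J}|f(t+1)-f(t)|.$$
A function $f:J\to\sigma\mathbb Z$ is *simple* if it satisfies two conditions:

- $\|f\|_J\le\Delta\sigma$;
- for some cell tree with at most $\Delta$ cells, $f(t)=f(t+1)$ whenever $t,t+1\in J$ and neither is an endpoint of the tree.

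Given the tree, $f$ is described by at most $4\Delta+1$ integers whose absolute values sum to at most $\Delta$. So there are $2^{O(\Delta)}=N^{O(1)}$ simple functions, and they can be enumerated in that time. The restriction of a simple function to a subinterval is simple.

A tuple $F=(F_\omega)_{\omega\in\Omega}$ of real functions *bounds* a complex function $L$ on $J$ if $\langle\omega,L(t)\rangle\le F_\omega(t)$ for all $\omega$ and all $t\in J$. An *envelope* on $J$ is a tuple of four simple functions on $J$. It is *safe at $t$* if every point $\zeta$ of the rectangle
$$\{\zeta:\langle\omega,\zeta\rangle\le F_\omega(t)\text{ for all }\omega\in\Omega\}$$
satisfies $|\zeta|\le C_t+\epsilon$. This can be tested at the corners.

**Batches.** For $z\in J$ and $0\le h<\ell$, the *batch* $b=(J,z,h)$ consists of the users with
$$z\in W_k\subseteq J\quad\text{and}\quad 2^h\le|W_k|<2^{h+1}.$$
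We call $h$ its *scale*. Its *span* is
$$\big[\,2^h(\lfloor z/2^h\rfloor-2),\ 2^h(\lfloor z/2^h\rfloor+3)\,\big]\cap[0,M].$$
The windows of the batch lie strictly inside the span, and every point of the span is within $3\cdot2^h$ of $z$.

Let $q_h$ be the largest power of two not exceeding $\max\{1,2^h/\kappa\}$, so that $q_h>2^h/(2\kappa)$. The *grid* $P_b$ is the set of multiples of $q_h$ in the span. It contains both ends of the span and has at most $11\kappa$ points. By (R1), the interval of every preference in the batch contains a grid point. The first such point is the *pivot* of the preference.

**Arms and tails.** Each $w\in P_b$ has two *arms*. The domain of the left arm is the set of integers $t\le w$ in the span, and that of the right arm is the set of integers $t\ge w$ in the span. An arm is *responsible* for its whole domain, except that the right arm is not responsible for $w$.

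A profile $s$ with pivot $w$ has, for each $\omega\in\Omega$, the *tails*
$$\sum_{p\le t}\langle\omega,s(p)-s(p-1)\rangle^+\quad\text{and}\quad\sum_{p\ge t}\langle\omega,s(p)-s(p+1)\rangle^+$$
on the left and right arms of $w$, respectively. Its tails on all other arms are zero.

For a schedule $y$ of the batch and an arm $a$, let $y^a_\omega(t)$ be the sum of the tails of the selected profiles. This function is nonnegative and does not increase as $t$ moves away from $w$. By telescoping,
$$\langle\omega,L_y(t)\rangle=\sum_{a\text{ responsible for }t}\big(y^a_\omega(t)-y^a_{-\omega}(t)\big).\tag{2}$$

**Candidates.** An *admissible sample set* for $b$ consists of $P_b$ and at most $\Lambda$ further points of the span. These further points must all be endpoints of one cell tree with at most $\Delta$ cells. There are $2^{O(\Delta)}$ admissible sets.

For each admissible set $X$, apply Lemma 2 to the users of $b$. The vector of a preference lists the values of all its tails at the points of $X$ in their domains. A user that is not mandatory has an extra choice with zero vector and zero utility. Let $\mathcal L(b)$ be the union of the resulting lists. For an empty batch, $\mathcal L(b)$ contains just the empty schedule.

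Here $d=O(\log\log N)$ and $\frac{2K}{\sigma}\log_2(2n)=O(\log^2N)$. So $\mathcal L(b)$ is computed in time $N^{O(1)}$.

In Algorithm 1, $J_{<z}$ and $J_{>z}$ are the parts of $J$ before and after $z$. Envelopes are restricted to subintervals implicitly. We use $A(\varnothing,F)=0$ and $\max\varnothing=-\infty$.

---

**Algorithm 1** ($m$-CSP-biPTAS)

**Input:** a $\kappa$-regular instance, $\gamma$ and $\epsilon$.

1. Rescale the instance and compute all lists $\mathcal L(J,z,h)$.
2. For each interval $J\subseteq\mathcal T$, in order of increasing length, compute the following for all $z\in J$ and all envelopes $F$ on $J$.
   - **(a)** If $F$ is safe at $z$, set $A(J,z,\ell,F)=A(J_{<z},F)+A(J_{>z},F)$. Otherwise set it to $-\infty$.
   - **(b)** For $h=\ell-1,\dots,0$, set
   $$A(J,z,h,F)=\max\{u(y)+A(J,z,h+1,F')\}.$$
   The maximum is over $y\in\mathcal L(J,z,h)$ and envelopes $F'$ such that $F'-F$ bounds $L_y$ on $J$.
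   - **(c)** Set $A(J,F)=\max_{z\in J}A(J,z,0,F)$.
3. If $A(\mathcal T,0)>-\infty$, return the union of the candidates that attain this value. Otherwise report failure.

---

**Theorem 1.** *On a $\kappa$-regular instance with arbitrary phases, Algorithm 1 runs in time $N^{\mathrm{poly}(\kappa,\gamma,1/\epsilon)}$. Every schedule $y$ that it returns satisfies $|L_y(t)|\le(1+\epsilon)C_t$ for all $t$. If $x$ is feasible and $G_x(t)\le\gamma C_t$ for all $t$, then the algorithm returns a schedule with $u(y)\ge u(x)$.*

*In particular, for fixed $\kappa$ and $\phi<\pi$, the choice $\gamma=\lceil\sec(\phi/2)\rceil$ gives a bi-criteria PTAS for $\kappa$-regular $m$-CSP$[0,\phi]$ with $m$ part of the input.*

A *split tree* is a tree of intervals with root $\mathcal T$. Each node $J$ has a split slot $z_J\in J$, and its children are the nonempty intervals among $J_{<z_J}$ and $J_{>z_J}$. The batches of $J$ are $(J,z_J,h)$ for $0\le h<\ell$. The batches of all nodes partition the users, since a window descends the tree until it first contains a split slot.

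*Proof of Theorem 1.* The table has $N^{O(1)}$ entries, and each is a maximum of $N^{O(1)}$ terms. This gives the running time.

Consider a finite entry with interval $J$ and envelope $F$, and let $y$ be the partial schedule that attains it. We claim that
$$|L(t)+L_y(t)|\le C_t+\epsilon\quad\text{for all }t\in J,$$
for every function $L$ that $F$ bounds on $J$. We use induction in the order of computation.

In step (a), the claim holds at $z$ by safety. It holds elsewhere by induction, because the users of each subproblem have no load outside its interval. In step (b), $F'$ bounds the sum of $L$ and the load of the chosen candidate, so induction applies. Step (c) is immediate. At the root, take $L=0$ and use $C_t\ge1$ to obtain the violation bound. The output is a schedule because its batches partition the users.

Now let $x$ be as in the statement. Lemma 3 below supplies splits, candidates and envelopes that are allowed in every step and have total utility at least $u(x)$. Hence $A(\mathcal T,0)\ge u(x)$. The last assertion follows from (1). ∎

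**Lemma 3.** *Let $x$ be feasible, with $G_x(t)\le\gamma C_t$ for all $t$. There is a split tree, and for each of its batches $b$ a candidate $y_b\in\mathcal L(b)$ and a tuple $\Phi^b=(\Phi^b_\omega)_{\omega\in\Omega}$ of functions on $\mathcal T$, with the following properties.*

1. *The utility of $y_b$ is at least that of $x$ on the users of $b$, and $\Phi^b$ bounds $L_{y_b}$ on $\mathcal T$.*
2. *For a node $J$ and $0\le h\le\ell$, let $F^{J,h}$ be the sum of $\Phi^b$ over the batches of the proper ancestors of $J$ and the batches of $J$ of scale less than $h$. Then $F^{J,h}$ is an envelope on $J$.*
3. *$F^{J,\ell}$ is safe at $z_J$.*

The rest of this section proves Lemma 3. The objects constructed from $x$ are used only in the analysis.

### 4.2. Splitting the Horizon

If $x$ selects for user $k$ a profile $s$ on the interval $I_k$, let $V_k=\sum_t\|s(t+1)-s(t)\|_1$. For an unserved user, let $I_k=\varnothing$ and $V_k=0$. We call $V_k$ the *mass* of $k$. Lemma 1 gives $V_k\le4\kappa^3|s(t)|$ for $t\in I_k$, and therefore
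$$\sum_{k:\,t\in I_k}V_k\le4\kappa^3G_x(t)\le K\qquad\text{for all }t.\tag{3}$$

Inequality (3) concerns the selected intervals. The users whose *windows* contain a given slot can have much larger total mass, so the splits must be chosen with care.

Given a split tree, let $\mathcal B(J)$ be the set of nonempty batches of $J$ and of its ancestors. A batch of $\mathcal B(J)$ is *live at $J$* if its span meets $J$. Its arms are then also called live.

**Lemma 4.** *There is a split tree such that, for every node $J$:*

- *(a) at most $19\ell$ batches, and hence at most $418\kappa\ell$ arms, are live at $J$;*
- *(b) the users $k$ in the batches of $\mathcal B(J)$ with $I_k\cap J\ne\varnothing$ have total mass at most $29\kappa^2K$.*

*Proof.* For an interval $J$ and $z\in J$, let $\mu_J(z)$ be the total mass of all users with $z\in W_k$ and $|W_k|\le\kappa|J|$. All windows counted for some $z\in J$ lie in one interval of at most $3\kappa|J|$ slots. Summing over these users, (R1) and (3) give
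$$\sum_{z\in J}\mu_J(z)\le\sum_kV_k|W_k|\le\kappa\sum_kV_k|I_k|\le3\kappa^2K|J|.$$
At least $|J|/3$ slots have at least $\lfloor|J|/3\rfloor$ slots of $J$ on each side. One of them satisfies $\mu_J(z)\le9\kappa^2K$, and we take it as $z_J$.

(a) Fix $h$. A node with a nonempty batch of scale $h$ has at least $2^h$ slots. If $J''$ is such a node and $J'$ is a proper ancestor of it, then $z_{J'}\notin J''$. Hence
$$|z_{J'}-z_{J''}|>|J''|/3\ge2^h/3.$$
If the batch of scale $h$ of a proper ancestor of $J$ is live at $J$, its split slot lies outside $J$ and within $3\cdot2^h$ of it. There are thus at most nine such ancestors on each side. Adding $J$ itself gives 19 batches per scale. Each batch has at most $22\kappa$ arms.

(b) The users in the batches of $J$ itself have mass at most $9\kappa^2K$. Any other user under consideration has a window that meets $J$ without being contained in it. That window contains one of the two slots adjacent to $J$, and this slot is $z_{J'}$ for some ancestor $J'\supset J$.

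Among these other users, those with $|W_k|\le\kappa|J|$ therefore have mass at most $2\cdot9\kappa^2K$. For the rest, $|I_k|>|J|$, so $I_k$ contains $\min J$ or $\max J$. By (3), their mass is at most $2K$. ∎

We fix this split tree from now on.

### 4.3. Choosing the Samples

For an arm $a$ of a nonempty batch $b$, let $x^a_\omega$ be the tails of $x$ restricted to $b$, and put $g^a=\sum_\omega x^a_\omega$. The function $g^a$ does not increase away from the grid point $w$ of the arm, and it vanishes at the end of the span.

A user $k$ contributes at most $V_k$ to $g^a(t)$. It contributes nothing unless its selected preference has pivot $w$ and $t\in I_k$. Thus $g^a\le K$. Let $\hat g^a_J$ be the maximum of $g^a$ on the part of its domain in $J$, or zero if that part is empty. Summing over the arms of $\mathcal B(J)$, (3) and Lemma 4(b) give
$$\sum_{a\text{ responsible for }t}g^a(t)\le K,\qquad\quad\sum_a\hat g^a_J\le58\kappa^2K.\tag{4}$$

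**Marks.** Define integers $\theta_0=0$ and $\theta_{i+1}=\theta_i+1+\lfloor\eta\theta_i\rfloor$. For every $i$ with $\sigma\theta_i<g^a(w)$, there is a unique unit cell across which $g^a$ falls from above $\sigma\theta_i$ to at most $\sigma\theta_i$. Place on this cell a *mark* of $a$, with index $i$ and weight $\theta_{i+1}-\theta_i$.

Since $\theta_i\ge(1+\eta)^{i-1}$ for $i\ge1$, an arm has at most $2+\log_{1+\eta}(K/\sigma)=O(\log\log N)$ marks.

**Claims.** Recording the exact positions of the marks would take too many bits. We record them approximately, as follows.

Initially no cell is claimed. Process the split tree from the root down. At each node, process its batches in order of scale, and the marks of each batch in any order. Each child starts from its own copy of the claims left by its parent.

A mark of weight $\lambda$ claims the $\lambda$ largest unclaimed cells that contain its unit cell. Its *home* is the smallest of these. If fewer than $\lambda$ such cells remain, it claims all of them, and its home is its unit cell.

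The claimed cells are always closed under taking larger cells. Once a mark has been processed, its home is a claimed cell.

Let the sample set $X_b$ consist of $P_b$ and those endpoints of the homes of the marks of $b$ that lie in the span. For $t$ in the domain of an arm $a$ of $b$, let $t^{\rm in}$ and $t^{\rm out}$ be the nearest samples toward and away from $w$, respectively. Both equal $t$ if $t\in X_b$. Define
$$e^a(t)=g^a(t^{\rm in})-g^a(t^{\rm out}).$$

Let $c^a(t)$ be the number of cells claimed by marks of $a$ that have $t$ in their interior. An integer is interior to at most $\ell$ cells, and a cell is claimed at most once along a branch of the split tree. Summing over the arms of $\mathcal B(J)$ therefore gives
$$\sum_ac^a(t)\le\ell.\tag{5}$$

**Lemma 5.** *For every $t$ in the domain of $a$,*
$$e^a(t)\le\eta\,g^a(t)+\sigma\,(1+c^a(t)).$$

*Proof.* We may assume $t\notin X_b$. Let $i$ and $i'$ be the least indices with $\sigma\theta_i\ge g^a(t^{\rm out})$ and $\sigma\theta_{i'}\ge g^a(t^{\rm in})$. The marks with indices $i,\dots,i'-1$ lie between the consecutive samples $t^{\rm in}$ and $t^{\rm out}$.

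The home of such a mark has no endpoint strictly between these samples. It therefore contains both samples and has $t$ in its interior. In particular, it is not a unit cell. So the mark claimed as many cells as its weight, and each of them contains its home. Adding up the weights gives $\theta_{i'}-\theta_i\le c^a(t)$.

Next, $\sigma\theta_i\le(1+\eta)g^a(t^{\rm out})+\sigma$. This is trivial for $i=0$, and otherwise follows from $\sigma\theta_{i-1}<g^a(t^{\rm out})$. Thus
$$e^a(t)\le\sigma\theta_{i'}-g^a(t^{\rm out})\le\sigma c^a(t)+\sigma+\eta\,g^a(t^{\rm out}).$$
Finally, $g^a(t^{\rm out})\le g^a(t)$. ∎

**Lemma 6.** *For every node $J$ there is a cell tree $\mathcal A(J)$ with $O(\ell)$ cells such that:*

- *(a) it contains every cell that meets $J$ and is claimed by a mark of $\mathcal B(J)$;*
- *(b) if $b$ is live at $J$, every point of $X_b\cap J$ is an endpoint of $\mathcal A(J)$.*

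*Moreover, every set $X_b$ is admissible.*

*Proof.* Call a cell of length $2^r$ *near* if it is within distance $6\kappa2^r$ of one of $\min J$, $\max J$ and $z_J$. There are $O(\ell)$ near cells, and they form a cell tree. Let $\mathcal A(J)$ consist of the near cells and the claimed cells contained in $[\min J,\max J]$.

A cell that meets $J$ without being contained in this range contains $\min J$ or $\max J$, and so is near. This proves (a) and shows that $\mathcal A(J)$ is a cell tree.

To bound its size, note that a claimed cell inside $[\min J,\max J]$ was claimed by a mark inside that range. Such a mark belongs to a live arm $a$, and its index $i$ satisfies $\sigma\theta_i<\hat g^a_J$. The weights telescope and $\theta_{i+1}\le2\theta_i+1$, so these marks of $a$ have total weight at most $2\hat g^a_J/\sigma+1$. By (4) and Lemma 4(a), the number of such cells is at most
$$116\kappa^2K/\sigma+418\kappa\ell=O(\ell).$$

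For (b), a home with an endpoint in $J$ belongs to $\mathcal A(J)$ by (a). A point $w\in P_b\cap J$ is within $3\cdot2^h<6\kappa q_h$ of the split slot of $b$, where $h$ is the scale of $b$. That slot is either $z_J$ or lies outside $J$. In both cases the cell $[w-q_h,w]$ is near.

Finally, let $b$ be a nonempty batch of $J$ itself. Each of its marks has an endpoint at which $g^a>0$, and this endpoint lies in some $I_k\subseteq J$. So the homes of all marks of $b$ belong to $\mathcal A(J)$. They have $O(\log\log N)$ endpoints in total, and hence $X_b$ is admissible. ∎

### 4.4. Constructing the Envelopes

*Proof of Lemma 3.* For an empty batch, take the empty schedule and $\Phi^b=0$.

Let $b$ be nonempty. Since $X_b$ is admissible and $g^a\le K$, Lemma 2 provides $y=y_b\in\mathcal L(b)$ with at least the utility of $x$ on $b$. It also satisfies $|y^a_\omega(t)-x^a_\omega(t)|\le\sigma$ for every arm $a$, every $\omega$, and every sample $t$ in the domain of $a$.

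If $a$ is responsible for $t$, define
$$\Phi^a_\omega(t)=\sigma\Big\lceil\frac{x^a_\omega(t^{\rm in})}{\sigma}\Big\rceil-\sigma\Big\lfloor\frac{x^a_{-\omega}(t^{\rm out})}{\sigma}\Big\rfloor+2\sigma.\tag{6}$$
Otherwise put $\Phi^a_\omega(t)=0$. Let $\Phi^b$ be the sum of $\Phi^a$ over the arms of $b$.

*Property 1.* If $a$ is responsible for $t$, monotonicity of the tails gives
$$y^a_\omega(t)-y^a_{-\omega}(t)\le y^a_\omega(t^{\rm in})-y^a_{-\omega}(t^{\rm out})\le\Phi^a_\omega(t).$$
By (2), $\Phi^b$ bounds $L_{y_b}$.

*Property 2.* Only live arms contribute to $F^{J,h}$ on $J$, and all values are multiples of $\sigma$. The set $X_b$ includes the grid points and the ends of the span. Hence $\Phi^a_\omega(t)=\Phi^a_\omega(t+1)$ unless $t$ or $t+1$ lies in $X_b$. By Lemma 6(b), $\mathcal A(J)$ serves as the required cell tree.

It remains to bound $\|F^{J,h}_\omega\|_J$. Let $\hat c^a$ be the number of cells of $\mathcal A(J)$ claimed by marks of $a$. For $t\in J$ in the domain of $a$, Lemmas 5 and 6(a) give
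$$g^a(t^{\rm in})\le g^a(t)+e^a(t)\le2\hat g^a_J+\sigma(1+\hat c^a).$$

Consider the subinterval of $J$ for which $a$ is responsible. On it, each of the three terms in (6) is monotone and of constant sign. Each has absolute value at most $B^a=2\hat g^a_J+\sigma(2+\hat c^a)$. Extended by zero, each therefore has $\|\cdot\|_J$ at most $3B^a$. Summing over the live arms and using (4), Lemma 4(a) and Lemma 6,
$$\|F^{J,h}_\omega\|_J\le9\big(116\kappa^2K+836\kappa\ell\sigma+\sigma|\mathcal A(J)|\big)=O(\ell)\,\sigma.$$
This is at most $\Delta\sigma$ by the choice of $\Delta$.

*Property 3.* Let $t=z_J$. For an arm $a$ responsible for $t$, (6) and monotonicity give
$$\Phi^a_\omega(t)\le x^a_\omega(t)-x^a_{-\omega}(t)+e^a(t)+4\sigma.$$
Every user whose window contains $t$ belongs to a batch of $\mathcal B(J)$. Sum over the arms of $\mathcal B(J)$ that are responsible for $t$; all of them are live. By (2), (4), (5) and Lemmas 4(a) and 5,
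$$F^{J,\ell}_\omega(t)\le\langle\omega,L_x(t)\rangle+\eta K+\sigma\ell+5\sigma\cdot418\kappa\ell\le\langle\omega,L_x(t)\rangle+\frac\epsilon2 .$$

So the rectangle of $F^{J,\ell}$ at $t$ lies in the square of side $\epsilon$ centered at $L_x(t)$. Since $|L_x(t)|\le C_t$, the envelope is safe at $t$. ∎

## 5. Minimizing the Peak Apparent Power

In the peak problem all users are mandatory, there are no capacities, and the objective is to minimize $\max_t|L_x(t)|$. Regularity then means (R1) and (R2).

**Theorem 2.** *Suppose that (R1) and (R2) hold and that all phases lie in $[0,\phi]$ with $\phi<\pi$. A schedule whose peak is at most $1+\epsilon$ times the minimum can be computed in time $N^{\mathrm{poly}(\kappa,\,\sec(\phi/2),\,1/\epsilon)}$.*

*Proof.* If every user has an identically zero preference, the minimum is zero. Otherwise let $s_{\min}$ and $s_{\max}$ be the least and greatest nonzero values of $\|s_{k,j}(t)\|_1$, and let $\gamma=\lceil\sec(\phi/2)\rceil$. By (1), the minimum peak $C^*$ lies between $s_{\min}/(2\gamma)$ and $ns_{\max}$.

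Cover this range by a geometric sequence of ratio $1+\epsilon/3$. For each value $C$ in the sequence, run Algorithm 1 with uniform capacity $C$ and accuracy $\epsilon/3$. Output the returned schedule of least peak.

Some value satisfies $C^*\le C\le(1+\epsilon/3)C^*$. By Theorem 1, that run returns a schedule with peak at most $(1+\epsilon/3)^2C^*\le(1+\epsilon)C^*$. ∎

With unit real demands, the peak equals the number of identical machines needed to run the selected intervals. Taking one preference for each possible start time gives the following.

**Corollary 1.** *For fixed $\kappa$, nonpreemptive machine minimization has a PTAS on instances whose integer release times $r_k$, deadlines $d_k$ and processing times $p_k$ are given in unary and satisfy $d_k-r_k\le\kappa p_k$.*

**Remark 1.** Van Bevern, Niedermeier and Suchý [13] proved that, for every fixed $\kappa>1$, deciding whether $r$ machines suffice for such jobs is strongly W[1]-hard with parameter $r$. An approximation with $\epsilon=1/(r+1)$ decides this question. So, unless FPT = W[1], the running time in Theorem 2 cannot be improved to $f(\epsilon)\,N^{O(1)}$ with an exponent independent of $\epsilon$, even for $\kappa=2$ and $\phi=0$.

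## 6. Necessity of the Assumptions

The reductions below are simple or known. Together they show that each hypothesis of the bi-criteria PTAS is needed even when all the others hold.

**Theorem 3.** *Drop any one of (R1), (R2), (R3) and the condition $\phi<\pi$. Keep the remaining regularity conditions with $\kappa=2$, and keep $\phi=0$ if the angle condition is retained. Unless P = NP, the resulting class of $m$-CSP has no polynomial-time $(1,\beta)$-approximation for any constant $\beta<3/2$, even without mandatory users.*

*Proof.* All utilities below equal 1.

*Without (R1).* Take unit demands and unit capacities. A schedule with violation below 2 is feasible. A $(1,\beta)$-approximation therefore solves job interval selection exactly, which is NP-hard [9].

*Without (R2).* Given a graph, create one slot of capacity 1 for each edge. Each vertex is a user with one preference on all of $\mathcal T$. Its demand is 1 at its incident edges and 0 elsewhere. Schedules with violation below 2 are exactly the independent sets, so a $(1,\beta)$-approximation finds a maximum one.

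*Without (R3).* It is NP-hard to decide whether jobs with positive integer processing times $p_{ik}$ on $r$ unrelated machines admit makespan at most 2 [20]. Choose an integer $Q\ge2$ with $2\beta Q/(Q-1)<3$. Take $m=2r$ and
$$C_t=2\sum_{i=1}^{\min\{t,r\}}Q^i.$$
For each machine $i$, job $k$ has a preference with constant demand $p_{ik}Q^i$ on $\{i,\dots,2r\}$. Conditions (R1) and (R2) hold with $\kappa=2$.

An assignment of makespan at most 2 gives a feasible schedule that serves everyone. Conversely, suppose a schedule serves everyone with violation $\beta$. Slot $i$ shows that machine $i$ receives processing time at most $\beta C_i/Q^i<3$. By integrality, the makespan is at most 2.

*With $\phi=\pi$* (cf. [4]). Given a Partition instance $a_1,\dots,a_n$, take one slot of capacity $1/2$. Give user $k$ the two preferences $a_k$ and $-a_k$. If a partition exists, some feasible schedule serves everyone. Conversely, a schedule that serves everyone with violation below 2 has load zero, and so defines a partition. ∎

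## 7. Extension to Elastic Demands

An *elastic* preference may be selected at any fraction $\xi\in(0,1]$, which multiplies both its profile and its utility. The discretization in [1] rounds fractions down and loses a little utility. Rounding up avoids that loss.

**Corollary 2.** *For fixed $\kappa$ and $\phi<\pi$, the problem $m$-CSP$[0,\phi]$ with both elastic and inelastic preferences has a bi-criteria PTAS on $\kappa$-regular instances.*

*Proof.* Let $\gamma=\lceil\sec(\phi/2)\rceil$ and $R=6\gamma n/\epsilon$. By (1), a feasible schedule uses an elastic profile $s$ at a fraction of at most
$$\bar\xi=\min\Big\{1,\ \min_{t:\,s(t)\ne0}\frac{2\gamma C_t}{\|s(t)\|_1}\Big\}.$$
Replace this preference by $R$ inelastic copies at the fractions $i\bar\xi/R$, for $1\le i\le R$. The instance remains $\kappa$-regular.

Round the fractions of a feasible schedule up to these values. The utility does not decrease, and the load at slot $t$ changes by at most $2\gamma nC_t/R=\epsilon C_t/3$. Now apply Theorem 1 with capacities $(1+\epsilon/3)C_t$ and accuracy $\epsilon/3$. ∎

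## 8. Conclusion

For fixed $\kappa$ and $\phi<\pi$, $\kappa$-regular complex-demand scheduling over any horizon admits both a bi-criteria PTAS with no loss of utility and a PTAS for the peak. The bi-criteria guarantee becomes NP-hard to achieve when any one hypothesis is removed.

We do not address utility maximization with no overload at all. It would also be interesting to weaken (R1) so that the preferences of a user may have very different durations, provided that they share a common slot. Our batches do not cover that case, since they assign each user to a single scale.

## Appendix

### Proof of Lemma 1

Put $R_1=C_1$. For $t\ge2$, put $R_t=R_{t-1}$ if $R_{t-1}/\kappa\le C_t\le\kappa R_{t-1}$. Otherwise put $R_t=C_t$ and call $t$ a *reset*. Multiply slot $t$ by $\nu_t=\kappa/R_t$. The new capacities lie in $[1,\kappa^2]$.

The original capacities at two consecutive resets differ by a factor greater than $\kappa$. By (R3), a window therefore contains at most one reset. If $t$ is a reset and $t-1,t\in T_j$, then $R_t=C_t$ is within a factor $\kappa$ of $C_{t-1}$, and hence within a factor $\kappa^2$ of $R_{t-1}$.

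Thus $\nu$ changes at most once on $T_j$, by a factor of at most $\kappa^2$. Let $\nu_{\max}$ be its maximum on $T_j$, and write $s=s_{k,j}$. For every $t\in T_j$,
$$\mathrm{Var}(\nu s)\le\nu_{\max}\big(\mathrm{Var}(s)+\max_p|s(p)|\big)\le2\nu_{\max}\mathrm{Var}(s)\le2\kappa^3\,\nu_t|s(t)|.$$
∎

### Proof of Lemma 2

Round every coordinate of every vector down to a multiple of $\delta=\sigma/(4n)$. This changes each coordinate of any vector sum by at most $\sigma/4$.

Place the users at the leaves of a balanced binary tree with at most $H=\lceil\log_2n\rceil+1$ levels, and put $\rho=1+\sigma/(8KH)$. Partition the possible coordinate values into the buckets $\{0\}$ and $[\delta\rho^i,\delta\rho^{i+1})$ for $i\ge0$.

Build a list at each node, from the leaves up. At a leaf, start with all choices of its user. At an internal node, start with all unions of one entry from each child's list. Discard entries whose rounded sum has a coordinate above $2K$. Among entries whose rounded sums fall in the same bucket in every coordinate, keep one of greatest utility.

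The number of relevant buckets per coordinate is at most $2+\log_\rho(2K/\delta)$. This is polynomial in $\frac{2K}{\sigma}\log_2(2n)$, which gives the running time.

Fix $x$. We claim that a node whose subtree has $r$ levels keeps an entry with two properties:

- its utility is at least that of $x$ on the users of the subtree;
- its rounded sum is, in every coordinate, within a factor $\rho^r$ of the rounded sum of $x$ on those users.

Before trimming, the node has such an entry with factor $\rho^{r-1}$. At a leaf it is the choice of $x$, and at an internal node it exists by induction. This entry passes the test against $2K$, because $\rho^H\le1+\sigma/(4K)\le2$. Replacing it by the entry kept for its buckets costs at most one more factor $\rho$ and does not reduce the utility. This proves the claim.

At the root, the two rounded sums differ by at most $(\rho^H-1)K\le\sigma/4$ in each coordinate. The original sums therefore differ by at most $3\sigma/4$. ∎
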